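# The Minimax Test-Time Regret in Meta Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent knows $M$ Markov decision processes of horizon $T$ and plays $H$ episodes in one of them, without being told which. When any two tasks differ by $\lambda$ at a reachable state-action pair, the upper and lower regret bounds in Mutti & Tamar (2024) are at least a factor $M/\lambda^3$ apart. We show that, for every $H$ and up to universal constants, the minimax regret is
$$\frac{TM}{\lambda^2}\log\Big(1+\frac{\lambda^2}{M}\min\{H,\sqrt{MH}\}\Big).$$
This is one case of a more general theorem, in which a coefficient $C\le M$ measures how hard it is to split a set of candidate tasks. For large $H$ the minimax regret is then of order $TC\log(eM/C)\log(H)/\lambda^2$, so a product of two logarithms is both necessary and sufficient. We also obtain the optimal long-run rate for each of the three strong identifiability structures of Mutti & Tamar.

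## 1. Introduction

| Structure | Previous upper bound | Previous lower bound | This paper |
|---|---|---|---|
| Separation | $TM^2\log(MH)/\lambda^4$ | $TM\log(H)/\lambda$ | $\Theta(TM\log(H)/\lambda^2)$ |
| Splitting | $C\log^2(MH)/\lambda^2$ | $C/\lambda^2$ | $\Theta(TC\log(eM/C)\log(H)/\lambda^2)$ |
| Clustering | $T(K^2+N^2)\log(NH)/\lambda^4$ | none | $\Theta(TN\log(H)/\lambda^2)$ |
| Tree | $Td\log(dH)/\lambda^4$ | none | $\Theta(Td\log(H)/\lambda^2)$ |
| Revealing policies | $TI\log(MH)/\lambda^4$ | none | $\Theta(T\log(H)/\lambda^2)$ |

*Table 1. Worst-case regret for large $H$. There are $K<N$ clusters of size at most $N$, a tree of depth $d$ with fixed balance, or $I$ revealing policies. The previous bounds in the second row are for bandits (Mutti et al., 2025). The others are from Mutti & Tamar (2024), omitting a squared logarithm from the upper bounds.*

Meta reinforcement learning (RL) spends effort on a family of training tasks in order to learn a test task quickly. The most that training can deliver is an exact description of every task. The regret that remains is the price of not knowing which task is being played.

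Without further structure, this price grows as $\sqrt H$. Chen et al. (2022) showed that it becomes polylogarithmic when the tasks are *separated*. Mutti & Tamar (2024) gave a lower bound linear in $M$, and proposed three structures under which identification is cheaper. For bandits, Mutti et al. (2025) later summarized such structure in a single classification coefficient. None of these upper and lower bounds match, which leaves the following question.

> *How much test-time regret does separation save, and after how many episodes?*

We answer it up to universal constants. Separation alone gives no worst-case benefit until $H$ reaches $M/\lambda^4$, and the regret grows logarithmically from then on. When sets of tasks are easier to split, the benefit starts earlier and an intermediate regime with a squared logarithm appears.

**Contributions.**

- We determine the minimax regret under separation for every $M$, $H$ and $\lambda\le1$. A polynomial-time algorithm attains it (Section 4).
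- We extend the result to every splitting coefficient $C$ (Section 5.1). The bounds match whenever $H\ge\min\{M,\,C\lambda^{-2}\log^2M\}$, and are otherwise within a factor $O(\log\log M)$.
- We improve the upper bounds for clustering, trees and revealing policies, and prove lower bounds that match them for large $H$ (Sections 5.2–5.4).

All proofs are in Appendix A.

## 2. Problem Formulation

**Notation.** The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only. Logarithms are natural. Throughout, $M\ge2$, $H\ge1$, $T\ge6$ and $\lambda\in(0,1]$. The restriction on $T$ is used only in lower bounds. We write
$$B:=\min\{H,\sqrt{MH}\}.$$

### 2.1. Markov Decision Processes

A task is a Markov decision process (MDP) $\mathcal M_i=(\mathcal S,\mathcal A,p_i,r_i,s_1,T)$. It has finite state and action spaces, time-homogeneous transitions $p_i$, rewards $r_i(s,a)\in[0,1]$, initial state $s_1$ and horizon $T$. Policies are Markovian and may depend on time. The expected return of $\pi$ is $V_i(\pi)$, and $\pi_i^*$ is an optimal policy, with value $V_i^*$.

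An episode reveals its actions, its rewards and its states $s_1,\dots,s_{T+1}$. Let $P_i^\pi$ be the law of this trajectory. We compare tasks through the Hellinger distance
$$\rho_\pi(i,j):=\Big\|\sqrt{P_i^\pi}-\sqrt{P_j^\pi}\Big\|_2\le\sqrt2 .$$

### 2.2. Test-Time Regret Minimization

The agent knows $H$ and a set $\mathcal M$ of $M$ tasks sharing $\mathcal S,\mathcal A,s_1,T$. We identify tasks with their indices. An algorithm $\mathbb A$ selects the policy $\pi_h$ of episode $h$ using the earlier episodes. Its regret on the test task $i$ is
$$R_H(\mathcal M_i,\mathbb A):=\mathbb E\sum_{h=1}^H\big(V_i^*-V_i(\pi_h)\big).\tag{1}$$
The *minimax regret* under given assumptions is $\sup_{\mathcal M}\inf_{\mathbb A}\max_iR_H(\mathcal M_i,\mathbb A)$. The supremum ranges over all sets satisfying the assumptions, with arbitrary finite $\mathcal S$ and $\mathcal A$.

## 3. Previous Rates for Test-Time Regret

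We use the two assumptions of Mutti & Tamar (2024).

**Assumption 1 ($\lambda$-separation).** Any two distinct tasks $i,j$ have a pair $(s,a)$ with $\|(p_i-p_j)(\cdot\mid s,a)\|_1\ge\lambda$.

**Assumption 2 (Reachability).** For every task and every state, some policy reaches the state in expected time at most $T/2$.

The Identify-then-Commit algorithm of Chen et al. (2022), as adapted by Mutti & Tamar, has regret
$$O\big(TM^2\log(MH)\log^2(|\mathcal S|MH/\lambda)/\lambda^4\big).$$

The main theorem of Mutti & Tamar states a lower bound $\Omega(TM\log(H)\log(1/\delta)/\lambda)$ for $T>M$ and $M-1\le H\le H_{\max}$. Here $\delta$ is the confidence of an auxiliary identification problem. Since (1) is an expectation bounded by $TH$, we compare at constant $\delta$. The constant in their proof is of order $1/\sqrt{H_{\max}}$, so that proof does not show that the regret must grow with $H$.

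## 4. The Minimax Regret under Separation

**Theorem 4.1.** *The minimax regret under Assumptions 1 and 2 satisfies*
$$R^*\asymp\frac{TM}{\lambda^2}\log\Big(1+\frac{\lambda^2B}{M}\Big)\asymp
\begin{cases}
TH,& H\le M,\\[2pt]
T\sqrt{MH},& M\le H\le M/\lambda^4,\\[2pt]
\dfrac{TM}{\lambda^2}\log\dfrac{eH\lambda^4}{M},& H\ge M/\lambda^4.
\end{cases}$$
*The upper bound is attained in polynomial time. If $T\ge4\lceil\log_2(2M)\rceil+6$, the lower bound holds with two actions and $O(M+T)$ states.*

For $H\ge M^2/\lambda^8$ the rate is $TM\log(H)/\lambda^2$. This raises the earlier lower bound by $1/\lambda$, makes its constant universal, and removes the conditions $T>M$ and $H\le H_{\max}$. It also lowers the earlier upper bound by $M/\lambda^2$ and a squared logarithm.

### 4.1. Proof Sketch

The lower bound keeps an idea of Mutti & Tamar: some actions are nearly optimal but uninformative, while others are informative but costly. In our instance, one reference task must be distinguished from each alternative by a separate test. A test episode costs $\Omega(T)$ and yields only $O(\lambda^2)$ information. Keeping this cost despite Assumption 2 requires a route to the rewarding state that is certain but slow.

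The algorithm repeatedly discards the least likely quarter of the candidates. The test task survives as long as it beats a constant fraction of the others, so no union bound over tasks is needed. The algorithm then runs a bandit over the policies $\pi_j^*$, biased towards the tasks that survived longest. This stage can recover from a wrong removal, which allows the first stage to use a lower confidence. That is how the factor $\lambda^4$ enters the logarithm.

## 5. Strong Identifiability: Sharp Rates Beyond Separation

### 5.1. Meta RL with a Splitting Coefficient

Separation provides a test for each pair of tasks. Faster rates become possible when one policy tests many pairs at once.

**Assumption 3 ($C$-splitting).** Let $C\in[2,M]$. Every $\mathcal D\subseteq\mathcal M$ of size $m\ge2$ admits a policy $\pi$ with
$$\frac1{m^2}\sum_{i,j\in\mathcal D}\rho_\pi(i,j)^2\ge\frac{\lambda^2}{32\min\{C,m\}}.$$

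Assumptions 1 and 2 imply Assumption 3 with $C=M$ (Lemma A.1). Define
$$u:=\frac C{\lambda^2},\qquad u_m:=\frac{\min\{C,m\}}{\lambda^2},\qquad y:=\frac{\sqrt{MH}}u,\qquad L:=\log\Big(e+\min\Big\{\frac MC,\,y\Big\}\Big).$$
Roughly, $u$ is the cost of one round of elimination and $L$ is the number of rounds paid at this full cost.

**Algorithm 1 (Rank-then-Exploit).** Ties are broken arbitrarily, and execution stops after $H$ episodes.

1. Set $\mathcal D=\mathcal M$.
2. *Rank.* While $m=|\mathcal D|$ satisfies $m>1$ and $mH>u^2$:
   - Obtain a list of policies $\mathcal P$ from Algorithm 2, and set $\delta_m=(1+B/u_m)^{-2}$.
   - Run each entry of $\mathcal P$ for $\lceil2\log(2/\delta_m)\rceil$ episodes.
   - Remove from $\mathcal D$ the $\lceil m/4\rceil$ tasks under which these episodes are least likely. Give each of them the bonus $b_j=u_m/m$.
3. Give each task left in $\mathcal D$ the bonus $b_j=\lambda^2H$ if $|\mathcal D|=1$, and $b_j=\sqrt{H/|\mathcal D|}$ otherwise.
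4. *Exploit.* Among all $j\in\mathcal M$ with $b_j\ge1$, repeatedly run the policy $\pi_j^*$ with the largest index $(b_j+G_j/T)/t_j$. Here $t_j$ and $G_j$ are the number of plays and the total return of $j$ in this stage. The index is infinite when $t_j=0$. If no task qualifies, play arbitrarily.

**Algorithm 2 (Design Routine).** For a list $\mathcal P$, possibly with repetitions, let $\rho_{\mathcal P}(i,j)^2=\sum_{\pi\in\mathcal P}\rho_\pi(i,j)^2$.

1. Start with $\mathcal P$ empty.
2. While there is $c\in\mathcal D$ whose ball $E=\{j\in\mathcal D:\rho_{\mathcal P}(c,j)<1\}$ has more than $|\mathcal D|/2$ elements, append the policy that Assumption 3 provides for $E$.
3. Return $\mathcal P$.

**Theorem 5.1.** *Under Assumption 3, Algorithm 1 satisfies*
$$\max_iR_H(\mathcal M_i,\mathbb A)\lesssim TuL\log\Big(1+\frac Bu\Big).\tag{2}$$
*For every $C\in[2,M]$, there is a set satisfying Assumptions 1–3 on which every algorithm satisfies*
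$$\max_iR_H(\mathcal M_i,\mathbb A)\gtrsim TuL\log\Big(1+\frac B{uL}\Big).\tag{3}$$
*The bounds match up to universal constants if $C=M$ or $H\ge\min\{M,\,u\log^2M\}$. Otherwise, the smaller of (2) and $TH$ is within a factor $O(\log\log(3M))$ of (3).*

For $H\ge M$, the minimax regret $R_C^*$ under Assumptions 1–3 therefore has three regimes:
$$R_C^*\asymp
\begin{cases}
T\sqrt{MH},&y\le1,\\
Tu\log^2(ey),&1\le y\le M/C,\\
Tu\log(eM/C)\log(ey),&y\ge M/C.
\end{cases}$$

**Corollary 5.2.** *For $H\ge2$, Algorithm 1 has regret $O(TC\log(eM/C)\log(H)/\lambda^2)$ under Assumption 3. This is minimax optimal when $H\ge\max\{C^2/\lambda^8,\log^4M\}$.*

We now turn to the three structures of Mutti & Tamar (2024), taking $H\ge2$.

### 5.2. Meta RL with Clustering

The tasks are partitioned into $K<N$ clusters of size at most $N$. Each cluster has a state-action pair that $\lambda$-separates all its members from all other tasks. For every state, a fastest policy for reaching it in one member has expected hitting time at most $T/2$ throughout the cluster.

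**Theorem 5.3.** *Under clustering and Assumptions 1 and 2, regret $O(TN\log(H)/\lambda^2)$ is achievable. For every $K<N$ and $H\ge N^2/\lambda^8$, some such set forces regret of this order.*

### 5.3. Meta RL with a Tree Structure

In a $\beta$-tree, every $\mathcal D\subseteq\mathcal M$ with $|\mathcal D|\ge2$ has a partition into two parts of size at most $\beta|\mathcal D|$. A single state-action pair $\lambda$-separates the two parts. A fastest policy for reaching this pair in one task of $\mathcal D$ has expected hitting time at most $T/2$ in all of them.

We take $\beta\in[2/3,1)$, as subsets of size three force $\beta\ge2/3$, and set $d=\log_{1/\beta}M$.

**Theorem 5.4.** *On a $\beta$-tree, Algorithm 1 with $C=\min\{M,1/(1-\beta)\}$ has regret $O(Td\log(H)/\lambda^2)$. This is minimax optimal when $M\ge(1-\beta)^{-2}$ and $H\ge\max\{C^2/\lambda^8,\log^4M\}$.*

### 5.4. Meta RL with a few Revealing Policies

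Fix a set of state-action pairs that contains a $\lambda$-separating pair for any two tasks. A collection of at most $I$ policies is *revealing* if, in every task, one of its policies visits each pair of this set with probability at least $1/2$.

**Theorem 5.5.** *With $I$ revealing policies, regret $O(T(I\log M+\log H)/\lambda^2)$ is achievable. For $H\ge4/\lambda^8$, regret $\Omega(T\log(H)/\lambda^2)$ is unavoidable already with $M=2$ and $I=1$.*

In particular, $I$ need not multiply $\log H$.

## 6. Related Works

The closest work after Mutti & Tamar (2024) is Mutti et al. (2025), on bandits. Their classification coefficient $C_\lambda$ requires every candidate set to have a test that separates each member from a $1/C_\lambda$ fraction of the set. They prove regret $O(C_\lambda\log^2(MH)/\lambda^2)$. They also prove a lower bound of order $\widetilde C_\lambda/\lambda^2$, holding with probability at least $1/H$, for a randomized version $\widetilde C_\lambda\le C_\lambda$.

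By averaging, their conditions imply Assumption 3 with $C\le\max\{2,\widetilde C_\lambda\}$. Our proof of (2) uses only the observation laws and bounded returns, so it improves their upper bound when rewards are bounded. Our hard instance is a Bernoulli bandit embedded in an MDP, with $C_{\lambda/4}\le\max\{C,3\}$. The remaining logarithms are therefore necessary for their coefficient too.

Fickinger et al. (2025) refine a logarithmic factor in the analysis of Chen et al. (2022), keeping its powers of $M$ and $\lambda$. Separation also appears in multi-task RL (Brunskill & Li, 2013), where Nguyen & Mehta (2023) show that identification costs $\Omega(\lambda^{-2})$ samples per task. For a fixed model class, the optimal coefficient of $\log H$ is given by the program of Graves & Lai (1997); see Wagenmaker & Foster (2023) for non-asymptotic results. Our bounds concern the worst class at each finite $H$.

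Several of our tools have earlier sources.

- Assumption 3 is a Hellinger analogue of the splitting index in active learning (Dasgupta, 2005; Tosh & Dasgupta, 2017).
- Removing a constant fraction of candidates to avoid a union bound is the idea of median elimination (Even-Dar et al., 2006).
- Lemma A.4 is a variant of the unbalanced bandit guarantee of Lattimore (2015) and follows his proof scheme. Bonuses inversely proportional to the number of plays appear in Cowan & Katehakis (2015).
- The finite-time change of measure is in the style of Bubeck et al. (2013). The tests in our hard instance are a scaled form of the classical Schreier sets, whose size is bounded by their least element.
- Theorem 5.5 uses the explore-and-verify scheme of Karnin (2016).

## 7. Conclusion

We determined the minimax test-time regret under separation for every number of episodes. We also extended the characterization to sets of tasks that can be split efficiently.

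A factor $\log\log M$ remains open for $C<M$ and $H<\min\{M,u\log^2M\}$. Algorithm 2 also takes the splitting policies as given. They are easy to compute under separation alone, but we make no such claim for general $C$. Extending the rates to imperfectly known tasks is a natural next step.

## A. Missing Proofs

### A.1. Preliminaries

Let $f(a,b)=a\log(1+b/a)$ for $a,b>0$. This function is nondecreasing in each argument and homogeneous of degree one. Changing its arguments by constant factors therefore changes its value by a constant factor. Moreover,
$$(\log2)\min\{a,b\}\le f(a,b)\le b.\tag{4}$$
The right-hand sides of (2) and (3) are $TLf(u,B)$ and $Tf(uL,B)$.

**Lemma A.1.**

*(a) Suppose $\pi$ visits $(s,a)$ with probability at least $1/2$ in task $i$, and $\|(p_i-p_j)(\cdot\mid s,a)\|_1\ge\lambda$. Then $\rho_\pi(i,j)\ge\lambda/4$.*

*(b) Under Assumptions 1 and 2, such a policy exists for all $i\ne j$, and Assumption 3 holds with $C=M$.*

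*Proof.* (a) Let $v_i,v_j$ be the probabilities of visiting $(s,a)$, and abbreviate $p_i=p_i(\cdot\mid s,a)$ and $p_j=p_j(\cdot\mid s,a)$. Record the state that follows the first visit, or a special symbol if there is no visit. Data processing for this statistic gives
$$\|P_i^\pi-P_j^\pi\|_1\ge|v_i-v_j|+\|v_ip_i-v_jp_j\|_1\ge v_i\|p_i-p_j\|_1\ge\lambda/2 .$$
By Cauchy–Schwarz, the left side is at most $2\rho_\pi(i,j)$.

(b) Take $(s,a)$ from Assumption 1. By Markov's inequality, the policy of Assumption 2 reaches $s$ within the episode with probability at least $1/2$ in task $i$. Making it play $a$ at $s$ does not change the first hitting time.

Now let $|\mathcal D|=m\ge2$. Choose distinct $j,k\in\mathcal D$ and $\pi$ with $\rho_\pi(j,k)\ge\lambda/4$. For every $i$, the triangle inequality gives $\rho_\pi(i,j)^2+\rho_\pi(i,k)^2\ge\lambda^2/32$. Sum over $i\in\mathcal D$ and divide by $m^2$. ∎

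**Lemma A.2.** *Run fixed policies $\pi_1,\dots,\pi_n$ in task $i$, and let $\Lambda_j$ be the likelihood of the episodes under task $j$. Then*
$$\mathbb P_i(\Lambda_j\ge\Lambda_i)\le\exp\Big(-\frac12\sum_{h=1}^n\rho_{\pi_h}(i,j)^2\Big).$$

*Proof.* By Markov's inequality and independence, the probability is at most
$$\mathbb E_i\sqrt{\Lambda_j/\Lambda_i}=\prod_h\big(1-\rho_{\pi_h}(i,j)^2/2\big).$$
Conclude with $1-x\le e^{-x}$. ∎

### A.2. Proof of Theorem 5.1: Upper Bound

Let $i$ be the test task. For the analysis, we let the Rank stage run to completion and give the Exploit stage $H$ further episodes. This can only increase the regret.

**Lemma A.3.** *A round with $m$ candidates uses $O(u_m\log(2/\delta_m))$ episodes. Conditionally on any past with $i\in\mathcal D$, it removes $i$ with probability at most $\delta_m$.*

*Proof.* The function $\rho_{\mathcal P}$ is a Euclidean distance between concatenated vectors, so it obeys the triangle inequality. Consider the potential
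$$\Psi=\sum_{j,k\in\mathcal D}\min\{\rho_{\mathcal P}(j,k)^2,6\}\le6m^2 .$$
When Algorithm 2 selects a ball $E$, we have $|E|>m/2\ge1$, so Assumption 3 applies. Squared distances within $E$ are below $4$ and grow by at most $2$ in this step. None of them is truncated, and $\Psi$ grows by at least
$$\frac{|E|^2\lambda^2}{32\min\{C,|E|\}}\ge\frac{m^2}{128u_m}.$$
Thus the routine stops with $|\mathcal P|\le768u_m$, which proves the first claim.

At termination, the set $F=\{j\in\mathcal D:\rho_{\mathcal P}(i,j)\ge1\}$ has at least $m/2$ elements. By Lemma A.2, each $j\in F$ has $\Lambda_j\ge\Lambda_i$ with probability at most $\delta_m/2$.

If $i$ is removed, at most $\lceil m/4\rceil-1<|F|/2$ candidates have strictly smaller likelihood. At least half of $F$ must then satisfy $\Lambda_j\ge\Lambda_i$. By Markov's inequality, this has probability at most $\delta_m$. ∎

**Lemma A.4.** *For any fixed positive bonuses, the regret of the Exploit stage divided by $T$ is at most*
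$$\min\Big\{H,\ \frac H{b_i}+4\sum_{j\ne i}b_j\Big\}.$$

*Proof.* The bound $H$ is trivial and covers the case $b_i<1$. Assume $b_i\ge1$.

Let $Y_{j,1},Y_{j,2},\ldots\in[0,1]$ be independent returns of $\pi_j^*$ divided by $T$, the $t$-th being used at the $t$-th play of $j$. Let $\mu_j$ be their mean, and put $\Delta_j=\mu_i-\mu_j\ge0$. Define
$$\operatorname{idx}_j(t)=\frac{b_j+\sum_{k\le t}Y_{j,k}}t,\qquad Z=\sup_{t\ge1}\big(\mu_i-\operatorname{idx}_i(t)\big)_+ .$$

Fix $z>0$. By Hoeffding's lemma, $\exp\big(8z\sum_{k\le t}(\mu_i-Y_{i,k})-8z^2t\big)$ is a supermartingale starting at $1$. If $Z>z$, it exceeds $e^{8zb_i}$ at some time. Ville's inequality gives $\mathbb P(Z>z)\le e^{-8zb_i}$, and hence $\mathbb EZ\le1/(8b_i)$.

For $j$ with $b_j\ge1$ and $\Delta_j>0$, let $\tau_j$ be the first $t\ge1$ with $\operatorname{idx}_j(t)<\mu_j+\Delta_j/2$. This is the first time at which the walk
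$$\xi_t=b_j+\sum_{k\le t}\big(Y_{j,k}-\mu_j-\Delta_j/2\big)$$
is negative. Its increments are at least $-1$ and have mean $-\Delta_j/2$. Optional stopping gives
$$-1\le\mathbb E\,\xi_{t\wedge\tau_j}=b_j-\tfrac{\Delta_j}2\,\mathbb E[t\wedge\tau_j].$$
Letting $t\to\infty$ yields $\Delta_j\mathbb E\tau_j\le2(b_j+1)\le4b_j$.

If $\Delta_j>2Z$, then after $\tau_j$ plays the index of $j$ is below $\mu_i-Z$. The index of $i$ never falls below this value, so $j$ is not played again. The tasks with $\Delta_j\le2Z$ contribute at most $2ZH$ in total. Taking expectations proves the lemma. ∎

**Proof of (2).** Suppose first that $B\le u$. If $B=H$, the regret is at most $TB$. If $B=\sqrt{MH}$, the Rank stage is skipped and Lemma A.4 gives $5TB$. In both cases (2) follows from (4) and $L\ge1$.

Now let $B>u$, so that $y>1$. Each round maps $m$ to $\lfloor3m/4\rfloor\ge1$. The set $\mathcal Z$ of sizes at which a round is run is therefore deterministic. Since $u_m\le u<B$, Lemma A.3 bounds the length of the Rank stage by $O\big(\sum_{m\in\mathcal Z}f(u_m,B)\big)$.

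Let $\Sigma=\sum_{m\in\mathcal Z}u_m$, which bounds the total bonus of the removed tasks. We apply Lemma A.4 conditionally on the Rank stage, measuring regret in units of $T$.

- *The test task survives.* If it is alone, then $H/b_i=\lambda^{-2}\le u$. Otherwise, both $H/b_i$ and the survivors' total bonus equal $\sqrt{|\mathcal D|H}\le u$. The regret is at most $5u+4\Sigma$.
- *The test task is removed at size $m$.* Then $H/b_i=Hm/u_m$. As $u_m\le m/\lambda^2$, the survivors' total bonus is at most $\max\{u,\lambda^2H\}\le u+Hm/u_m$. The regret is at most $4u+4\Sigma+5\min\{H,HM/u_m\}$.

Removal at size $m$ has probability at most $\delta_m\le\min\{u_m/B,\,u_m^2/B^2\}$. Using the first term when $B=H$ and the second when $B=\sqrt{MH}$, we get
$$\delta_m\min\{H,HM/u_m\}\le u_m .$$
The Exploit stage thus contributes at most $5u+9\Sigma$. By (4),
$$R_H(\mathcal M_i,\mathbb A)/T\lesssim f(u,B)+\sum_{m\in\mathcal Z}f(u_m,B).$$

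The sizes $m\ge C$ in $\mathcal Z$ lie between $\max\{C,u^2/H\}$ and $M$. Their number is at most $1+\log_{4/3}\min\{M/C,y^2\}\lesssim L$, and each contributes $f(u,B)$.

Index the sizes $m<C$ in decreasing order by $k=0,1,\dots$. The $k$-th has $u_m\le(3/4)^ku$, so together they contribute at most
$$\sum_{k\ge0}(3/4)^ku\,\big[\log(1+B/u)+k\log(4/3)\big]\lesssim f(u,B).$$
This proves (2). ∎

### A.3. Proof of Theorem 5.1: Lower Bound

**Tests.** Index the tasks by $0,\dots,M-1$. For $\mathcal D$ of size $m\ge2$, let $U(\mathcal D)$ consist of its $t=\lceil m/C\rceil$ largest elements. Let $\mathcal U$ be the family of all such sets.

Since $t\le\lceil m/2\rceil\le2m/3$, we have $\min U(\mathcal D)\ge m-t\ge m/3$. Hence every $U\in\mathcal U$ omits $0$ and satisfies $|U|\le1+3\min U/C$. For the decreasing weights $w_j=C/(C+3j)$, this gives
$$\sum_{j\in U}w_j\le1\qquad\text{for all }U\in\mathcal U.\tag{5}$$

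**Hard instance.** The states are $1,\dots,\ell$, where $\ell=\lfloor T/2\rfloor\ge3$, and episodes start at state $1$. State $\ell$ is absorbing and gives reward $1$. All other rewards are $0$. A state $s$ with $1<s<\ell$ leads to $s+1$ under every action.

In task $j$, an action $a$ taken at state $1$ *succeeds* with probability $q_j(a)$ and leads to $\ell$. Otherwise it leads to state $2$. With $\varepsilon=B/(4H)\le1/4$, the actions are as follows.

| Action $a$ | Success probability $q_j(a)$ |
|---|---|
| $a_\bot$ | $0$ |
| $a_0$ | $1/2$ |
| $a_k$, for $1\le k<M$ | $1/2-\varepsilon+2\varepsilon\,\mathbf 1\{j=k\}$ |
| $a_U$, for $U\in\mathcal U$ | $1/4+(\lambda/2)\,\mathbf 1\{j\in U\}$ |

Action $a_\bot$ reaches every state $s$ with certainty at step $s\le T/2$, so Assumption 2 holds. For $i<j$ we have $U(\{i,j\})=\{j\}$, so Assumption 1 holds.

For Assumption 3, play $a_{U(\mathcal D)}$. By Lemma A.1(a), at least $2t(m-t)\ge2tm/3$ ordered pairs are at distance at least $\lambda/4$. The average squared distance is thus at least $\lambda^2t/(24m)$. This suffices because $t/m\ge1/\min\{C,m\}$.

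A success earns $\ell-2\ge T/7$ more than a failure, and nothing after the first transition is informative. The problem is therefore a Bernoulli bandit whose regret is scaled by $\ell-2$. Fix an algorithm. Let $\bar R_j$ be its bandit regret in task $j$, and let $\bar R=\max_j\bar R_j$.

**Choice of alternatives.** Put
$$g=\max\{1,\min\{M/C,y\}\},\qquad J=\Big\lceil\frac M{2g}\Big\rceil,\qquad W=\sum_{j=J}^{M-1}w_j .$$
Since $1\le g\le M/C$, we have $M/(2g)\ge C/2\ge1$. It follows that $C/2\le J\le M/g$ and $J\le\lceil M/2\rceil\le2M/3$. For $j\ge J$ we have $w_j\ge C/(5j)$, so
$$W\ge\frac C5\log\frac MJ\ge\frac C5\log\max\{g,3/2\}\gtrsim CL.\tag{6}$$

For $j\ge J$ we also have $w_j\le C/(3J)\le Cg/M$. Together with $4\varepsilon\le\sqrt{M/H}$ and $g\le\max\{1,y\}$, this gives
$$4\varepsilon w_j\le\frac{Cg}{\sqrt{MH}}=\frac{\lambda^2g}y\le\theta,\qquad\text{where }\theta:=\lambda^2\max\{1,1/y\}.\tag{7}$$

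**Cost of information.** Let $n(a)$ be the expected number of plays of $a$ in task $0$. Then
$$\bar R_0\ge\frac14\sum_{U\in\mathcal U}n(a_U)+\varepsilon\sum_{k\ge1}n(a_k).$$

Let $\mathrm{KL}_j=\mathrm{KL}(\mathbb P_0,\mathbb P_j)$ be the divergence between the laws of the whole interaction. The chain rule gives $\mathrm{KL}_j=\sum_an(a)\,\mathrm{kl}(q_0(a),q_j(a))$ (Lattimore & Szepesvári, 2020, Lemma 15.1). For $q\in[1/4,3/4]$, the Bernoulli divergence satisfies $\mathrm{kl}(p,q)\le\frac{(p-q)^2}{q(1-q)}\le\frac{16}3(p-q)^2$. Hence
$$\mathrm{KL}_j\le\frac{16}3\Big(\frac{\lambda^2}4\sum_{U\ni j}n(a_U)+4\varepsilon^2n(a_j)\Big).$$

Multiply by $w_j$ and sum over $j\ge J$. By (5) and (7),
$$\sum_{j\ge J}w_j\mathrm{KL}_j\le\frac{16}3\Big(\frac{\lambda^2}4\sum_Un(a_U)+\theta\varepsilon\sum_{j\ge J}n(a_j)\Big)\le\frac{16}3\,\theta\bar R .$$
Set $\kappa=3W/(16\theta)$ and $z=\bar R/\kappa$. Then some $j\ge J$ has $\mathrm{KL}_j\le z$.

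**Change of measure.** Let $\mathcal E$ be the event that $a_0$ is played at most $H/2$ times. In task $0$, every action other than $a_0$ has gap at least $\varepsilon$. In task $j$, action $a_0$ has gap at least $\varepsilon$.

The Bretagnolle–Huber inequality states that $\mathbb P_0(\mathcal E)+\mathbb P_j(\mathcal E^c)\ge\frac12e^{-\mathrm{KL}_j}$ (Lattimore & Szepesvári, 2020, Theorem 14.2). Therefore
$$2\bar R\ge\frac{\varepsilon H}2\big(\mathbb P_0(\mathcal E)+\mathbb P_j(\mathcal E^c)\big)\ge\frac B{16}e^{-z}.$$
This says $ze^z\ge B/(32\kappa)$. Since $e^{2z}\ge1+ze^z$ for $z\ge0$, we obtain
$$\bar R\ge\tfrac12f(\kappa,B/32).$$

By (6), $\kappa\gtrsim uL\min\{1,y\}$. If $y\ge1$, then $\bar R\gtrsim f(uL,B)$ directly. If $y<1$, then $\kappa\gtrsim\sqrt{MH}\ge B$, and (4) gives $\bar R\gtrsim B\ge f(uL,B)$. Multiplying by $\ell-2\ge T/7$ proves (3). ∎

### A.4. Matching the Bounds

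Write $x=B/u$.

**End of the proof of Theorem 5.1.** If $L\le1+\sqrt{1+x}$, then $1+x/L\ge\sqrt{1+x}$, so (2) and (3) match. This condition holds in each of the following cases.

- If $C=M$, then $L\le\log(e+1)<2$.
- If $H\ge M$, then $x=y$ and $L\le1+\log(1+x)\le1+\sqrt{1+x}$.
- If $u\log^2M\le H<M$, then $x\ge\log^2M$ and $L\le1+\log M$.

In the remaining case, $B=H$ and $x<\log^2M$. If $x\le L$, then (3) is of order $TH$ by (4). If $x>L$, the ratio of the two expressions is at most $\log(1+\log^2M)/\log2$. ∎

**Proof of Theorem 4.1.** The rate follows from Lemma A.1(b) and Theorem 5.1 with $C=M$, for which $1\le L<2$.

For polynomial time, replace Algorithm 2 by an explicit list. Order $\mathcal D$ cyclically. For each consecutive pair, include $\lceil64/\lambda^2\rceil$ copies of a policy that maximizes the probability of visiting a separating state-action pair in the first task. Such a policy is computed by dynamic programming.

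The list has length at most $65u_m$. By Lemma A.1, consecutive tasks are at $\rho_{\mathcal P}$-distance at least $2$. Every task is then at distance at least $1$ from an endpoint of each edge of the cycle, and hence from at least $m/2$ candidates. These are the only properties of $\mathcal P$ used in the analysis.

For two actions, note that $\mathcal U$ consists of singletons when $C=M$, so the hard instance has $2M$ actions. Let $D=\lceil\log_2(2M)\rceil$. Replace states $1,\dots,D$ by a deterministic binary tree with $D$ layers. Assign the original actions to the $2^D$ state-action pairs of the last layer, filling spare positions with $a_\bot$. A failure now leads to state $D+1$.

Assumptions 1 and 2 still hold, and the underlying bandit is unchanged. A success is worth $\ell-D-1$, which is at least $T/4$ when $T\ge4D+6$. ∎

**Proof of Corollary 5.2.** The upper bound follows from $x\le H$ and $L\lesssim\log(eM/C)$.

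Under the condition on $H$, we have $\sqrt H\ge C/\lambda^4\ge u$ and $\sqrt H\ge\log^2M$. Thus $H\ge u\log^2M$, and the bounds of Theorem 5.1 match. Moreover, $H/u\ge\sqrt H$ and
$$y=\sqrt{M/C}\,\sqrt{H\lambda^4/C}\ge\sqrt{M/C}\,H^{1/4}.$$
It follows that $x\ge H^{1/4}$ and $L\gtrsim\log(eM/C)$. ∎

### A.5. Proofs of Sections 5.2–5.4

**Proof of Theorem 5.3.** If $N>H$, the trivial bound $TH$ suffices. Otherwise $M\le KN\le H^2$.

By the argument of Lemma A.1, each cluster has one policy that puts all its members at distance at least $\lambda/4$ from all other tasks. Run each of these $K$ policies for $\lceil32\lambda^{-2}\log(MH)\rceil$ episodes. By Lemma A.2 and a union bound, a most likely task lies in the correct cluster except with probability $1/H$.

Then run Algorithm 1 on the selected cluster, with $C$ equal to its size. If the cluster is a singleton, run its optimal policy instead. The total regret is $O(T(K+N)\log(H)/\lambda^2)+T$, and $K<N$.

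For the lower bound, take the hard instance with $M=C=N$ as the first cluster. If $K\ge2$, add $K-1$ copies of task $0$ as singleton clusters, and one new action per cluster.

- The action of a singleton succeeds with probability $1/2$ in that task and $0$ elsewhere.
- The action of the first cluster succeeds with probability $0$ inside it and $1/2$ elsewhere.

These actions give the required separation. Cluster reachability also holds. Every policy reaches states $1$ and $\ell$ by step $\ell$. A fastest policy for any other state must use actions that never succeed, and these actions are the same throughout a cluster.

In the first cluster, the new actions are copies of $a_\bot$. The lower bound of Corollary 5.2 therefore applies with $M=C=N$. Its condition on $H$ holds because $N^2\ge\log^4N$. ∎

**Proof of Theorem 5.4.** Consider the split of a set of $m\ge2$ tasks. Its smaller part has size $t\ge\max\{1,(1-\beta)m\}\ge m/\min\{C,m\}$. By Markov's inequality and Lemma A.1(a), one policy puts all $2t(m-t)\ge tm$ ordered pairs across the split at distance at least $\lambda/4$. Hence Assumption 3 holds. Since $d\asymp\log(M)/(1-\beta)$, Corollary 5.2 gives the upper bound.

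Conversely, the hard instance with this $C$ is a $\beta$-tree. Indeed, $(1-\beta)m\le|U(\mathcal D)|\le2m/3\le\beta m$, and the separating action is available at the initial state. If $M\ge(1-\beta)^{-2}$, then $C=1/(1-\beta)\le\sqrt M$, so $C\log(eM/C)\asymp d$. Corollary 5.2 gives the lower bound. ∎

**Proof of Theorem 5.5.** Let $\pi(c)$ be the revealing policy of task $c$. By Lemma A.1(a), $\rho_{\pi(c)}(c,j)\ge\lambda/4$ for all $j\ne c$. Repeat the following attempt with fresh data.

1. Run every revealing policy for $n_1=\lceil32\lambda^{-2}\log(4M)\rceil$ episodes, and let $c$ be a most likely task.
2. Run $\pi(c)$ for $n_2=\lceil32\lambda^{-2}\log(4MH)\rceil$ episodes. If $c$ is the unique most likely task on these $n_2$ episodes, commit to $\pi_c^*$.

Let $i$ be the test task. By Lemma A.2 and a union bound, step 1 returns $c=i$ with probability at least $3/4$. In that case step 2 accepts with probability at least $3/4$. The expected number of attempts is therefore at most $2$.

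If $c\ne i$, acceptance requires $\Lambda_c>\Lambda_i$, which has probability at most $1/(4MH)$. The overall probability of a wrong commitment is thus at most $1/H$. The regret is at most $2T(In_1+n_2)+T$, as claimed.

For the lower bound, take the hard instance with $M=C=2$. The policy that plays $a_{\{1\}}$ is revealing for both tasks, and Corollary 5.2 applies. ∎
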